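# Near-Optimal Interventions as Cheap Observations: Instance-Dependent Regret of Parallel Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the causal bandit in which independent binary variables with known probabilities determine a reward through an arbitrary function. For Gaussian noise and a unique best intervention, we give an explicit formula for the optimal coefficient of $\log T$ in the cumulative regret, correct up to a universal constant factor. For reward functions in $[0,1]$ we prove a finite-time upper bound with this leading term, and show that its additive term is unavoidable up to logarithms. On some instances, making a few interventions nearly optimal lowers the cost of $m$ rare interventions from order $m$ to order $\sqrt m$.

## 1. Introduction

An experiment on one cause of an outcome also carries information about the other causes. The manuscript *Casual Bandits* (Anonymous; hereafter CB) studies this for $N$ independent binary causes. It gives an algorithm with regret $\tilde O(m^{1/3}T^{2/3})$, where $m$ counts the interventions that rarely occur naturally. That algorithm takes side information only from rounds without an intervention. CB's equation (4) shows that interventions also inform each other, and its authors remark that feedback graphs cannot describe this. We determine how much this information is worth on each instance.

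Take the farmer of CB, and suppose irrigation appears to be her best option. To be sure, she needs to know how the alternatives perform on dry soil, which she never sees while irrigating. Leaving the field alone would tell her, at a high price. If netting is almost as profitable as irrigation, she can use nets instead. This is nearly free, but it only shows her seasons without bird damage. A second good option shows her some of the remaining seasons, and so on. Together, her good options imitate passive observation at a discount.

We capture this in an explicit quantity $w\Gamma$, defined in Section 2 from the gaps and the natural probabilities. All results assume known probabilities and a unique best intervention. The lower bounds use Gaussian noise.

- Over arbitrary real reward functions, as in CB, the optimal asymptotic regret is $\Theta(w\Gamma\log T)$ on every instance, with universal constants (Theorems 5 and 6).
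- For reward functions in $[0,1]$, regret $O(w\Gamma\log(NT))+\tilde O(m/\Delta_{\min})$ is achievable at every horizon. The second term depends on $T$ only through $\log\log T$, and in general it cannot be improved beyond logarithms (Theorems 4 and 7).
- On some instances, $\frac12\log_2m$ near-optimal interventions reduce the coefficient of $\log T$ by a factor of order $\sqrt m$ (Proposition 8).

Lai & Robbins (1985) found the optimal coefficient for unstructured bandits. For structured problems it is known only implicitly, as the value of an optimisation problem (Graves & Lai, 1997; Lattimore & Szepesvári, 2017; Combes et al., 2017). Here the constraints of that problem are sums over exponentially many states. The reduction to it is standard, and our main contribution is to solve it up to a constant factor.

For the present model, Lattimore et al. (2016) study minimax simple regret and Xiong & Chen (2023) study gap-dependent pure exploration. Neither objective charges for playing bad actions. Nair et al. (2021) prove logarithmic regret using side information from observational rounds. Eldowa et al. (2024) use all rounds and obtain $O(\mathcal C\log T\log(NT)/\Delta_{\min})$, where $\mathcal C$ is a chi-squared capacity. On the instances of Section 5 we improve these two bounds by factors of order at least $\sqrt m$ and $m$. A recent best-of-both-worlds algorithm (arXiv:2612.48989) adapts to the better of an action complexity and a mediator complexity, and is shown to be tight on constructed instances.

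## 2. Problem Setup

Let $N\ge2$, let $\boldsymbol q\in(0,1)^N$ be known, and let $P$ be the product law on $\{0,1\}^N$ with $P(X_i=1)=q_i$. The actions are $do()$, written $0$, and the $2N$ interventions $a=do(X_i=j)$. The opposite of $a$ is $\bar a=do(X_i=1-j)$.

Let $A_a$ be the set of states consistent with action $a$. Write $p_a=P(A_a)$, $p_{\min}=\min_ap_a$ and $P_a=P(\cdot\mid A_a)$. Expectations under $P$ and $P_a$ are $\mathbb E$ and $\mathbb E_a$. Following CB and Lattimore et al. (2016), $m$ is the least integer $\tau\ge2$ such that at most $\tau$ interventions have $p_a<1/\tau$.

After choosing $a$ in round $t$, the learner sees $X_t\sim P_a$ and $Y_t=r(X_t)+\eta_t$. The noise is drawn afresh given $X_t$, and is centred and 1-subgaussian. We consider only functions $r:\{0,1\}^N\to\mathbb R$ with a unique optimal intervention $a^*$.

Put $\mu_a=\mathbb E_a[r]$ and $\Delta_a=\mu_{a^*}-\mu_a$, and let $\Delta_{\min}$ be the smallest positive gap. The regret $R_T$ is the expected sum of the gaps of the actions played. A policy may depend on $T$. It is *consistent* on a class if $R_T=o(T^\alpha)$ for every $\alpha>0$ and every $r$ in the class.

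For every intervention $a$,
$$p_a\Delta_a+p_{\bar a}\Delta_{\bar a}=\Delta_0.\tag{1}$$
A *gap vector* is any solution of (1) that vanishes at one intervention $a^*$ and is positive elsewhere. The rest of this section depends only on $\boldsymbol q$ and a gap vector.

**The formula.** The optimal intervention never visits $H=A_{\bar a^*}$. Let $w=P(H)$, and let $\mathcal B$ be the set of actions, including $do()$, that leave the variable of $a^*$ alone.

From each of the other $N-1$ variables take the intervention with the smaller gap. List these by increasing gap as $h_1,\dots,h_{N-1}$, breaking ties arbitrarily, and put $h_N=do()$. We call these actions *helpers*. Write $\pi_l$ for their probabilities and $\delta_l$ for their gaps. By (1), $\Delta_{\min}=\delta_1\le\dots\le\delta_N=\Delta_0$. For $0\le k\le N$ define
$$u_k=\prod_{l\le k}(1-\pi_l),\qquad S_k=\sum_{l\le k}\pi_l\sqrt{\delta_lu_{l-1}}.$$
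The first $k$ helpers miss a fraction $u_k$ of the state space. We will see that $S_k^2$ is the price of imitating one observation on the part they reach.

The *demand* of $b\in\mathcal B$ is $g_b=1/(p_b\Delta_b^2)$. Up to constants, this is the number of observations needed to resolve its gap. For $j\in\mathbb Z$, *class* $j$ consists of the $b\in\mathcal B$ with $2^j\le g_b<2^{j+1}$. Its Lai–Robbins cost is $F_j=\sum_{b\in\text{class }j}1/\Delta_b$. Define
$$\boxed{\ \Gamma=\sum_{j\in\mathbb Z}\ \min_{0\le k\le N}\big\{2^jS_k^2+u_kF_j\big\}.\ }\tag{2}$$
Each class buys observations from the best $k$ helpers and covers the remainder by direct play. Empty classes contribute zero, and taking $k=0$ shows $\Gamma\le\sum_{b\in\mathcal B}1/\Delta_b$.

**The optimisation problem.** A *plan* is a vector $d\in[0,\infty)^{\mathcal B}$. Its density is $D=\sum_ad_a\mathbf 1_{A_a}$ and its cost is $\sum_ap_a\Delta_ad_a$. It is *feasible* if
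$$\mathbb E_b[1/D]\le1/g_b\qquad\text{for all }b\in\mathcal B.\tag{3}$$
Let $\mathrm{OPT}$ be the infimum of the costs of feasible plans.

**Theorem 1.** *For every $\boldsymbol q$ and every gap vector, $\Gamma/6000\le\mathrm{OPT}\le36\,\Gamma$.*

The two inequalities are proved in Sections 3 and 4. We first record two facts.

An *allocation* $n$ assigns a weight $n_a\ge0$ to each action. Put $|n|=\sum_an_a$, $Q_n=\sum_an_aP_a$ and $V_n(\nu)=\sum_x\nu(x)^2/Q_n(x)$, with $0/0=0$. If $Q_n=wPD$ on $H$, then (3) is equivalent to
$$\sum_{x\in H}\frac{P_b(x)^2}{Q_n(x)}\le\Delta_b^2\qquad\text{for all interventions }b\ne a^*.\tag{4}$$
Indeed, $D$ does not depend on the variable of $a^*$. The left side of (4) is therefore $\mathbb E_b[1/D]/p_b$ for $b\in\mathcal B$. For $b=\bar a^*$ it is $\mathbb E[1/D]/w^2$, and $w\Delta_{\bar a^*}=\Delta_0$ by (1).

Next, let $\omega_l=\pi_lu_{l-1}=u_{l-1}-u_l$. This is the probability that $h_l$ is the first helper consistent with $X\sim P$. For an index set $I$ write $\omega(I)=\sum_{l\in I}\omega_l$. Integrating $u^{-1/2}$ over the intervals $[u_l,u_{l-1}]$ gives
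$$\omega(I)\le\sum_{l\in I}\frac{\omega_l}{\sqrt{u_{l-1}}}\le2\sqrt{\omega(I)}.\tag{5}$$
In particular, $\sqrt{\delta_1}(1-u_k)\le S_k\le2\sqrt{\delta_k}$ for $k\ge1$.

## 3. Upper Bounds on the Cumulative Regret

We begin with an explicit plan, which proves the upper bound in Theorem 1. The algorithms estimate the gaps roughly and then use this plan to verify their guess.

**Lemma 2.** *For every gap vector there is an explicit feasible plan of cost at most $36\Gamma$. It yields an allocation $n$ with*
$$\sum_an_a\Delta_a\le36w\Gamma,\qquad|n|=O\Big(\frac N{p_{\min}\Delta_{\min}^2}\Big),\qquad V_n(P_{a^*}-P_b)\le2\Delta_b^2$$
*for every intervention $b\ne a^*$.*

*Proof.* For each nonempty class $j$, let $k_j$ attain the minimum in (2). Give helper $h_l$ the weight
$$z_l=\sum_{j:\,k_j\ge l}2^jS_{k_j}\sqrt{u_{l-1}/\delta_l},$$
and give each $b$ in class $j$ the additional weight $e_b=2^ju_{k_j}$. The first weights cost $\sum_j2^jS_{k_j}^2$. Since $p_b\Delta_b=1/(g_b\Delta_b)$, the second cost at most $\sum_ju_{k_j}F_j$. The total is at most $\Gamma$.

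Let $Z=\sum_lz_l\mathbf 1_{A_{h_l}}$. Splitting on the first helper consistent with $X$ shows that, for $b$ in class $j$,
$$\mathbb E\frac1{e_b+Z}\le\sum_{l\le k_j}\frac{\omega_l}{z_l}+\frac{u_{k_j}}{e_b}\le2\cdot2^{-j}\le\frac4{g_b}.$$
The term $u_{k_j}/e_b$ is absent when $k_j=N$.

We must pass from $\mathbb E$ to $\mathbb E_b$. Whenever $\pi_l>1/2$ and $\delta_l>\Delta_0/2$, move $z_l$ to $do()$. This can only increase $Z$, and it multiplies the cost by at most 4. There are now four cases.

1. If $p_b\ge1/2$, conditioning on $A_b$ at most doubles the expectation.
2. If $b$ is a helper, conditioning on $A_b$ can only increase $Z$.
3. If $b=\bar h_l$ with $p_b<1/2$ and $\delta_l>\Delta_0/2$, then $Z$ is independent of $A_b$.
4. If $b=\bar h_l$ with $p_b<1/2$ and $\delta_l\le\Delta_0/2$, then $p_b\Delta_b\ge\Delta_0/2$ by (1), so $g_b\le2/\Delta_0^2$.

Multiplying all weights by 8 and adding $2/\Delta_0^2$ to $do()$ thus gives a feasible plan $d$, of cost at most $32\Gamma+2/\Delta_0$. The class of $h_1$ has $2^j\ge1/(2\delta_1^2)$ and $F_j\ge1/\delta_1$. By (5),
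$$\Gamma\ge\min_{u\in[0,1]}\frac{(1-u)^2/2+u}{\delta_1}=\frac1{2\delta_1}\ge\frac1{2\Delta_0},$$
so the cost is at most $36\Gamma$.

Set $n_a=wp_ad_a$ for $a\in\mathcal B$, $n_{\bar a^*}=0$ and $n_{a^*}=2/(p_{\min}\Delta_{\min}^2)$. The first two claims follow from the cost bound and $\Gamma\le2N/\Delta_{\min}$. By (4), the states in $H$ contribute at most $\Delta_b^2$ to $V_n(P_{a^*}-P_b)$. Outside $H$ we have $P_b/P_{a^*}\le1/p_{\min}$, so those states contribute at most $(1+1/p_{\min})/n_{a^*}\le\Delta_b^2$. ∎

This allocation tolerates errors in the gaps. Suppose it is built from a gap vector $\tilde\Delta$ within a factor 6 of $\Delta$. If $d$ is feasible for $\Delta$, then $36d$ is feasible for $\tilde\Delta$, so $\mathrm{OPT}(\tilde\Delta)\le6^3\,\mathrm{OPT}(\Delta)$. Applying Theorem 1 to both vectors gives
$$\sum_an_a\Delta_a=O(w\Gamma).\tag{6}$$

The rough estimates use a simpler allocation.

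**Lemma 3.** *For every nonempty set $\mathcal S$ of interventions there is an allocation $n^{\mathcal S}$ supported on $\mathcal S$, with $1\le|n^{\mathcal S}|\le3m$ and $V_{n^{\mathcal S}}(P_b)\le1$ for all $b\in\mathcal S$.*

*Proof.* Give weight 1 to each of the at most $m$ members with $p_a<1/m$, which suffices for them. Let $\Sigma$ be the sum of $p_a$ over the other members, and give those the weights $2mp_a/\Sigma$.

Fix $b$ of the second kind. Let $W$ count the members of that kind on other variables that are consistent with $X$. Then $W$ is a sum of independent Bernoulli variables with mean $\lambda\ge\Sigma-1$. Hence
$$\mathbb E\frac1{1+W}=\int_0^1\mathbb E[s^W]\,ds\le\int_0^1e^{-\lambda(1-s)}ds\le\frac2{1+\lambda}\le\frac2\Sigma.$$
It follows that $V_{n^{\mathcal S}}(P_b)\le\frac{\Sigma}{2mp_b}\cdot\frac2\Sigma\le1$. ∎

Now let $r$ take values in $[0,1]$. We combine the importance weights of Lattimore et al. (2016) with a median of means. The routine $\textsf{Estimate}(n,\gamma)$ plays $\lceil8\log(2N/\gamma)\rceil$ groups of $\lceil8|n|\rceil$ rounds, drawing actions independently from $n/|n|$. To estimate $\sum_x\nu(x)r(x)$, it averages $Y_t|n|\nu(X_t)/Q_n(X_t)$ in each group and returns the median.

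When $V_n(\nu)<\infty$, each group average is unbiased. Its variance is at most $V_n(\nu)/4$, because $\mathbb E[Y_t^2\mid X_t]\le2$. By Chebyshev's and Hoeffding's inequalities, for any $2N$ fixed choices of $\nu$, all errors are at most $\sqrt{V_n(\nu)}$ with probability at least $1-\gamma$. We then call the run *accurate*.

Algorithm 1 uses successive elimination (Even-Dar et al., 2006) inside an explore-and-verify loop (Karnin, 2016).

> **Algorithm 1: Eliminate and Verify**
>
> **Input:** $T,\boldsymbol q$. For attempts $s=1,2,\dots$:
>
> 1. Let $\mathcal S$ contain all interventions. For $\ell=1,2,\dots$, while $|\mathcal S|>1$:
>    - Estimate $\mu_b$ for $b\in\mathcal S$ using $\textsf{Estimate}(16\cdot4^\ell n^{\mathcal S},\,4^{-s}2^{-\ell})$.
>    - Remove each $b$ whose estimate is more than $2^{-\ell}$ below the best, and record $\epsilon_b=2^{-\ell}$.
>
>    Abandon the attempt if this stage is unfinished after $2^s$ rounds.
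> 2. Let $\hat a$ be the survivor. Find a gap vector $\tilde\Delta$ vanishing at $\hat a$, with $\tilde\Delta_b\in[\epsilon_b/2,3\epsilon_b]$ for the other interventions. Let $n$ be its allocation from Lemma 2. Estimate every $\mu_{\hat a}-\mu_b$ using $\textsf{Estimate}(338n,T^{-2})$. Abandon the attempt instead if there is no such vector or the run would exceed $2^s$ rounds.
> 3. If every estimate exceeds the corresponding $\tilde\Delta_b/13$, play $\hat a$ until the end.

**Theorem 4.** *Let $r$ take values in $[0,1]$, let $T\ge3$, and put $\Lambda=\log\frac{N\log T}{p_{\min}\Delta_{\min}}$. For a universal constant $C$, Algorithm 1 satisfies*
$$R_T\le C\Big(w\Gamma\log(NT)+\frac{m\Lambda^2}{\Delta_{\min}}\Big).$$

The algorithm never enumerates the $2^N$ states. The factor $P(X_t)$ cancels from the importance weights, and finding $\tilde\Delta$ is a linear program.

*Proof.* To define accuracy for an interrupted run, imagine completing it with extra samples. Call an attempt *good* if all its Stage 1 runs are accurate, and *bad* otherwise. Attempt $s$ is reached and bad with probability at most $4^{-s}$.

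In a good attempt, the errors in phase $\ell$ are at most $2^{-\ell}/4$. So $a^*$ survives, every action entering phase $\ell$ has gap at most $3\cdot2^{-\ell}$, and every action removed in it has gap above $2^{-\ell}/2$. Only phases with $2^\ell\le3/\Delta_{\min}$ occur. Stage 1 therefore lasts $O(m(s+\Lambda)/\Delta_{\min}^2)$ rounds and has regret $O(m(s+\Lambda)/\Delta_{\min})$.

If a good attempt completes Stage 1, the true gaps satisfy the constraints in Stage 2. Thus $\tilde\Delta$ exists and is within a factor 6 of them. With the bound on $|n|$ in Lemma 2, this gives $s_0=O(\Lambda)$ such that no good attempt $s\ge s_0$ is abandoned.

The probability that some Stage 2 run is inaccurate is at most $1/T$, which contributes at most 1 to the regret. Otherwise all Stage 2 errors are at most $\tilde\Delta_b/13$, so the algorithm can commit only to $a^*$. The first good attempt to complete Stage 2 does commit, because $\tilde\Delta_b/6-\tilde\Delta_b/13>\tilde\Delta_b/13$. The remaining regret has three parts.

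- Bad attempts and their immediate successors contribute at most $\sum_s4^{-s}(2^{s+1}+2^{s+2})=6$ in expectation. This covers every attempt $s>s_0$.
- Stage 1 of the good attempts $s\le s_0$ contributes $O(m\Lambda^2/\Delta_{\min})$.
- Stage 2 of the first good attempt to run it contributes $O(w\Gamma\log(NT))$ in expectation, by (6). ∎

CB places no bound on $r$. The same leading term holds in that generality, by the three-stage scheme of Lattimore & Szepesvári (2017). The lower-order terms may now be exponential in $N$.

**Theorem 5.** *There is a policy that satisfies $\limsup_TR_T/\log T\le Cw\Gamma$ for every real-valued $r$, where $C$ is universal.*

*Proof.* Put $L=\log T$. Play $do()$ for $\lceil\sqrt L\rceil$ rounds and estimate $r$ by its average in each state, using 0 for unvisited states. If this estimate has a unique best intervention $\hat a$, let $\tilde\Delta$ be its gap vector and $n$ the allocation from Lemma 2.

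If also $|n|\le L$, play each action $a$ exactly $\lceil200Ln_a\rceil$ times. Let $M(x)$ and $\hat r(x)$ be the visit counts and averages from these rounds, and put $\nu_b=P_{\hat a}-P_b$. Commit to $\hat a$ if every state was visited and, for every intervention $b\ne\hat a$,
$$\sum_x\nu_b(x)\hat r(x)>\beta_b:=\Big(2L\sum_x\frac{\nu_b(x)^2}{M(x)}\Big)^{1/2}.$$
In all other cases, play $do()$ for $\lceil L^2\rceil$ rounds and commit to the best intervention for the resulting state averages.

Below, $c$ and the constants in lower-order terms may depend on $r$ and $\boldsymbol q$. Given the visited states, the error of the left side exceeds $\beta_b$ with probability at most $2/T$. The fallback errs with probability $O(e^{-cL^2})$. So wrong commitments contribute $O(1)$ regret, and only $O(L^2)$ rounds precede commitment.

With probability $1-O(e^{-c\sqrt L})$, we have $\hat a=a^*$ and $\tilde\Delta$ within a factor 2 of $\Delta$. Then $|n|$ is bounded. Also $Q_n$ is bounded below, since $\nu_{\bar a^*}$ vanishes nowhere and $V_n(\nu_{\bar a^*})\le2\tilde\Delta_{\bar a^*}^2$. By a Chernoff bound, $M\ge100LQ_n$ everywhere except with probability $O(e^{-cL})$.

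On these events $\beta_b\le\tilde\Delta_b/5\le2\Delta_b/5$, so the test passes unless some error exceeds $\beta_b$. All exceptional events together contribute $o(L)$ regret, and (6) completes the proof. ∎

## 4. Lower Bounds

A plan might hope to beat (2) in two ways. It could pool many helpers on one state, or it could share samples between classes. We show that neither gains more than a constant factor.

*Proof of the lower bound in Theorem 1.* Let $d$ be a feasible plan of cost $\kappa$.

**Step 1: reduce to one dimension.** For each nonempty class $j$, let $b$ be a member of least weight and put $e_j=d_b$. Since $p_a\Delta_a=1/(g_a\Delta_a)$,
$$\sum_je_j2^{-j}F_j\le2\kappa.\tag{7}$$
If $b$ is an intervention, then $D=d_b+D'$ on $A_b$, where $D'\le D$ omits the terms of $b$'s variable and is independent of $A_b$. Hence
$$\mathbb E\frac1{e_j+D}\le\mathbb E_b\frac1D\le2^{-j}.$$
This also holds trivially for $b=0$.

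We now simplify $D$. For each variable, subtract the smaller of its two weights from both and add it to $do()$. By (1), this changes neither $D$ nor the cost. If weight remains on $\bar h_l$, replace that term of $D$ by its mean, placed on $do()$. This does not raise the cost, since $\Delta_{\bar h_l}\ge\Delta_0$.

The result $Z=\sum_lz_l\mathbf 1_{A_{h_l}}$ is a conditional expectation of $D$, and $\sum_l\pi_l\delta_lz_l\le\kappa$. Given that $h_l$ is the first helper consistent with $X$, the mean of $Z$ is
$$y_l=z_l+t_l,\qquad t_l=\sum_{l'>l}\pi_{l'}z_{l'}.$$
Two applications of Jensen's inequality give, for every nonempty class $j$,
$$\sum_l\frac{\omega_l}{e_j+y_l}\le2^{-j}.\tag{8}$$

**Step 2: pooling gains only a constant.** Put $\sigma(I)=\sum_{l\in I}\omega_l\sqrt{\delta_l/u_{l-1}}$, so that $S_k=\sigma(\{1,\dots,k\})$. For $i\in\mathbb Z$ let $I_i=\{l:2^i\le y_l<2^{i+1}\}$ and $v_i=2^{-i}\omega(I_i)$. We claim there are $c_i\ge0$ with
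$$\sigma(I_i)\le\sqrt{v_ic_i},\qquad\sum_ic_i\le30\kappa.\tag{9}$$

Each $l\in I_i$ has $z_l\ge2^{i-1}$ or $t_l\ge2^{i-1}$. Put $\alpha_i=\sum_{l\in I_i}\pi_l\delta_lz_l$, so $\sum_i\alpha_i\le\kappa$. The $l$th term of $\sigma$ equals $\sqrt{\omega_l}\sqrt{\pi_l\delta_l}$. By Cauchy–Schwarz, indices of the first kind contribute at most $\sqrt{2v_i\alpha_i}$.

For $s>0$ let $\theta(s)=\max\{\delta_l:l\ge1,\ t_l\ge s\}$, with $\max\emptyset=0$. By (5), indices of the second kind contribute at most $2\sqrt{v_i2^i\theta(2^{i-1})}$. The function $\theta$ is nonincreasing, vanishes above $t_0$, and is at most $\delta_l$ on $(t_l,t_{l-1}]$. Therefore
$$\sum_i2^i\theta(2^{i-1})\le4\int_0^\infty\theta(s)\,ds\le4\sum_l\delta_l\pi_lz_l\le4\kappa.$$
Take $\sqrt{c_i}=\sqrt{2\alpha_i}+2\sqrt{2^i\theta(2^{i-1})}$. Minkowski's inequality gives $\sum_ic_i\le(\sqrt2+4)^2\kappa\le30\kappa$, which proves (9).

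**Step 3: choose a depth for each class.** Let $J_j=\{i:2^{i+1}>e_j\}$, $G_j=\bigcup_{i\in J_j}I_i$ and $U_j=1-\omega(G_j)$. For $l\in I_i$ with $i\in J_j$ we have $e_j+y_l<2^{i+2}$. For $l\notin G_j$ we have $y_l\le e_j$. So (8) implies
$$\sum_{i\in J_j}v_i\le4\cdot2^{-j},\qquad U_j\le2e_j2^{-j}.\tag{10}$$

Let $k=k_j$ be the least index with $u_k\le2U_j$. It exists because $u_N=0$. By (7) and (10), $\sum_ju_{k_j}F_j\le8\kappa$.

We also have $S_k\le2\sigma(G_j)$. This is trivial for $k=0$. Otherwise $u_{k-1}>2U_j$, and since $\sqrt{\delta_l/u_{l-1}}$ is nondecreasing in $l$,
$$\sigma(G_j)-S_{k-1}\ \ge\ \sqrt{\frac{\delta_k}{u_{k-1}}}\,(u_{k-1}-U_j)\ \ge\ \sqrt{\frac{\delta_k}{u_{k-1}}}\,\frac{\omega_k}2\ =\ \frac{S_k-S_{k-1}}2.$$

**Step 4: sharing gains only a constant.** This step is a form of Hardy's inequality. Assign each $i\in\bigcup_jJ_j$ to the largest nonempty class $j$ with $i\in J_j$. Let $C_j$ be the sum of the $c_i$ assigned to $j$, or zero if there are none. By (9), (10) and Cauchy–Schwarz,
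$$2^{j/2}\sigma(G_j)\le2\sum_{j'\ge j}2^{-(j'-j)/2}\sqrt{C_{j'}}.$$
Young's convolution inequality now gives
$$\sum_j2^j\sigma(G_j)^2\le4\,(1-2^{-1/2})^{-2}\sum_jC_j\le1440\kappa.$$
Using the depths $k_j$ in (2) yields $\Gamma\le4\cdot1440\kappa+8\kappa\le6000\kappa$. ∎

The usual change of measure turns this into a bound on the regret.

**Theorem 6.** *Let the noise be standard Gaussian. A policy consistent on all real-valued reward functions satisfies, for every $r$,*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge2w\,\mathrm{OPT}\ge\frac{w\Gamma}{3000}.$$
*If the policy is consistent only on functions with values in $[0,1]$, and $0\le r\le3/4$, then the lower bound holds after subtracting $16N$.*

The first statement matches Theorem 5 on every instance. The second matches the leading term of Theorem 4 once $w\Gamma$ exceeds a constant multiple of $N$.

*Proof.* Let $\rho>0$ be arbitrary in the first case, and let $\rho=1/4$ in the second. Let $T_a$ count the plays of $a$. We may assume the lower limit is finite. Pass to a subsequence attaining it along which $\mathbb E_r[T_a]/\log T\to n_a$ for all $a\ne a^*$, and put $n_{a^*}=0$. The lower limit is then $\sum_an_a\Delta_a$.

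Let $f:H\to[0,\rho]$, extended by zero, satisfy $\mathbb E_b[f]>\Delta_b$ for some intervention $b$. We claim that
$$\sum_{x\in H}Q_n(x)f(x)^2\ge2.\tag{11}$$
The laws of the interventions have distinct restrictions to $H$. By continuity we may therefore assume that $r+f$ has a unique optimum, which is not $a^*$.

The divergence between the histories under $r$ and $r+f$ is $K=\frac12\sum_a\mathbb E_r[T_a]\,\mathbb E_a[f^2]$, and $a^*$ contributes nothing to it. The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) states that $\Pr_r(E)+\Pr_{r+f}(E^c)\ge e^{-K}/2$ for every event $E$. With $E=\{T_{a^*}\le T/2\}$, it gives $R_T(r)+R_T(r+f)\ge cTe^{-K}$ for some $c>0$ independent of $T$. Consistency forces $K\ge(1-o(1))\log T$, which proves (11).

Form $n'$ by adding $2/(\rho\Delta_b)$ to $n_b$ for each intervention $b\ne a^*$. Suppose that $V:=\sum_{x\in H}P_b(x)^2/Q_{n'}(x)>\Delta_b^2/2$ for some such $b$. Choose $\lambda>\Delta_b/V$ with $\lambda<2/\Delta_b$ and $\lambda^2V<2$, and put $f=\lambda P_b/Q_{n'}$ on $H$. Then $f\le\lambda\rho\Delta_b/2\le\rho$ and $\mathbb E_b[f]=\lambda V>\Delta_b$. But $\sum_xQ_nf^2\le\lambda^2V<2$, contradicting (11).

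Thus $n'/2$ satisfies (4). Define $d_a=n'_a/(2wp_a)$ for the interventions in $\mathcal B$, and $d_0=(n'_0+n'_{\bar a^*}/w)/(2w)$. Then $Q_{n'/2}=wPD$ on $H$, so $d$ is feasible. By (1) its cost is $\sum_an'_a\Delta_a/(2w)$. Hence
$$2w\,\mathrm{OPT}\le\sum_an_a\Delta_a+4N/\rho.$$
This proves the second statement, and letting $\rho\to\infty$ proves the first. ∎

Cheap information can arrive too slowly to rely on. For this reason the second term of Theorem 4 is necessary, apart from the factor $\Lambda^2$.

**Theorem 7.** *Let the noise be standard Gaussian and let $A>0$. For every sufficiently large $m$ there are $\boldsymbol q$ with parameter $m$ and a horizon $T$ such that every policy has, for some $r$ with values in $[0,1]$,*
$$R_T\ge A\,w\Gamma\log(NT)+\frac m{9\Delta_{\min}}.$$

*Proof.* Take $N=m+1$, $T=m^4$, $q_1=1-1/m$ and $q_i=m^{-3}$ for $i\ge2$. Put $\Delta=1/(4m)$ and
$$r_0(x)=\tfrac14+\tfrac14x_1,\qquad r_i(x)=r_0(x)+2\Delta(x_i-q_i)\quad(i\ge2).$$
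Under $r_0$ we have $w=1/m$, and all gaps in $\mathcal B$ equal $\Delta$. So $w\Gamma\le12m$, and the claimed bound is $4m^2/9+O(Am\log m)$. We are done unless $R_T(r_0)\le m^2/2$.

In that case some $a=do(X_i=1)$ with $i\ge2$ has $\mathbb E_{r_0}[T_a]\le2m^2$. The divergence between the histories under $r_0$ and $r_i$ is at most $2\Delta^2(2m^2+Tq_i)\le1/2$. By Markov's and Pinsker's inequalities, $\Pr_{r_i}(T_a\le T/2)\ge1/4$.

Under $r_i$, action $a$ is optimal and every other gap is at least $\Delta/2$. Thus $R_T(r_i)\ge m^3/64$, while the claimed bound is $O(Am^2\log m)$. ∎

## 5. An Example

In an unstructured bandit, shrinking a positive gap always increases the Lai–Robbins coefficient. Here it can reduce the optimal coefficient polynomially.

Let $m\ge8$ and $N=2m+1$. The first $m+1$ variables are fair coins, and the others have $q_i=1/m$, so the parameter of $\boldsymbol q$ is $m$. For $\Delta>0$, $\delta=\Delta/\sqrt m$ and $0\le k\le m$, let
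$$r(x)=\tfrac12+\Delta(2x_1-1)+(\Delta-\delta)\sum_{i=2}^{k+1}(2x_i-1).$$
The optimum is $do(X_1=1)$, so $w=1/2$. Exactly $k$ interventions have gap $\delta$. All other suboptimal actions have gaps in $[\Delta,2\Delta]$, and $do()$ and the $m$ rare interventions have gap $\Delta$.

**Proposition 8.** *On this instance, $\Gamma=\Theta\big((\sqrt m+2^{-k}m)/\Delta\big)$, with universal constants.*

*Proof.* The rare interventions have demand $m/\Delta^2$ and the near-optimal ones have demand $2m/\Delta^2$. Use depth $k$ for these two classes. Since $S_k^2\le4\delta$, they contribute at most $12\sqrt m/\Delta+2^{-k}(m+k\sqrt m)/\Delta$. All other demands are at most $2/\Delta^2$. At depth $N$ their classes contribute at most $16/\Delta$, since $S_N^2\le4\Delta$.

For the lower bound, the rare class has $2^j\ge m/(2\Delta^2)$ and $F_j=m/\Delta$. Consider any depth $k'$ and apply (5).

- Either $u_{k'}\ge1/2$ or $S_{k'}^2\ge\delta/4$. So the term is at least $\sqrt m/(8\Delta)$.
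- Either $u_{k'}\ge2^{-k-1}$, or the helpers $k+1,\dots,k'$ have total $\omega$-mass at least $2^{-k-1}$. In the latter case they have gap $\Delta$ and $u_{l-1}\le2^{-k}$, so $S_{k'}^2\ge2^{-k}\Delta/4$. So the term is at least $2^{-k}m/(8\Delta)$. ∎

Up to constants, each near-optimal intervention halves the coefficient, until it reaches $\sqrt m/\Delta$ at $k=\lceil\frac12\log_2m\rceil$. Take this $k$, with $\Delta$ small enough that $r$ lies in $[0,1]$, and Bernoulli rewards. Theorem 4 then has coefficient $O(\sqrt m/\Delta)$. The bound of Nair et al. (2021, Theorem 3) has coefficient of order $m/\Delta$. The capacity is $\Omega(m)$ here, so the bound of Eldowa et al. (2024) has coefficient $\Omega(m^{3/2}/\Delta)$.

The next result shows that, when $w$ is bounded below, no arrangement of helpers can beat the square root.

**Proposition 9.** *For every gap vector, $1/\Delta_{\min}\le\mathrm{OPT}\le13m/\Delta_{\min}$. If $M$ interventions in $\mathcal B$ have $p_b\le1/M$ and $\Delta_b\le\Delta$, then $\mathrm{OPT}\ge\sqrt{M/2}/\Delta$.*

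*Proof.* For each $\epsilon=2^\ell\Delta_{\min}$ with $\ell\ge0$, apply Lemma 3 to the interventions in $\mathcal B$ with gap in $[\epsilon,2\epsilon)$. Set $d_a=n^{\mathcal S}_a/(p_a\epsilon^2)$, at cost at most $6m/\epsilon$. Adding $d_0=1/\Delta_0^2$ gives a feasible plan and proves the upper bound.

Any feasible plan costs at least $\Delta_{\min}\mathbb E[D]$. By Jensen's inequality, $p_b\mathbb E_b[D]\ge1/\Delta_b^2$ for all $b\in\mathcal B$, so $\mathbb E[D]\ge1/\Delta_{\min}^2$. This proves the first lower bound.

Also $\mathbb E_b[D]\le d_b+\mathbb E[D]$. Multiplying by $p_b$ and summing over the $M$ interventions gives $2\,\mathbb E[D]\ge M/\Delta^2$. The geometric mean of the two bounds on $\mathbb E[D]$ gives the last claim. ∎

## 6. Discussion

CB describes the information used by its algorithm as a star graph centred on $do()$. In our notation, that corresponds to the linear constraints $d_0+d_b\ge g_b$ for interventions $b$. Linear constraints are typical of graph feedback (Buccapatnam et al., 2014) and Gaussian side observations (Wu et al., 2015), where precisions add across actions. On the example of Section 5, every plan satisfying the star constraints costs at least $m/\Delta$, whatever the value of $k$.

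Constraint (3) involves a harmonic mean. A single helper is of limited use however often it is played, because it misses part of the state space. Independence makes the missed fractions multiply, which is the source of $u_k$ in (2). This makes quantitative CB's observation that interventions must be combined to learn about one another.

Two related phenomena are known in other models. Lattimore & Szepesvári (2017) show that a suboptimal action in a linear bandit can be worth playing for its information. Marinov et al. (2022) separate finite-time from asymptotic optimality for feedback graphs, as Theorem 7 does here.

## 7. Future Open Questions

- Our upper bounds use $\boldsymbol q$, as does Algorithm 2 of CB. Does Theorem 4 hold when $\boldsymbol q$ is unknown?
- For bounded reward functions, our lower bound loses an additive $16N$. What is the optimal coefficient when $w\Gamma$ is smaller than this?
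- Is there an analogue of (2) for dependent causes, or for interventions on several variables?

## References

Anonymous. Casual Bandits. Preliminary manuscript submitted to ICML.

Best-of-both-worlds causal bandits with mediator feedback. Preprint, arXiv:2612.48989.

Buccapatnam, S., Eryilmaz, A., and Shroff, N. B. Stochastic bandits with side observations on networks. *SIGMETRICS*, 2014.

Combes, R., Magureanu, S., and Proutiere, A. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., and Restelli, M. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3), 1997.

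Karnin, Z. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

Lattimore, F., Lattimore, T., and Reid, M. D. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016. arXiv:1606.03203.

Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Marinov, T. V., Mohri, M., and Zimmert, J. Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. *NeurIPS*, 2022.

Nair, V., Patil, V., and Sinha, G. Budgeted and non-budgeted causal bandits. *AISTATS*, 2021. arXiv:2012.07058.

Wu, Y., György, A., and Szepesvári, C. Online learning with Gaussian payoffs and side observations. *NeurIPS*, 2015.

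Xiong, N. and Chen, W. Combinatorial pure exploration of causal bandits. *ICLR*, 2023. arXiv:2206.07883.
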